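# Complexity of Nonlinear Conjugate Gradient Methods on Regularized Convex Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the two classical nonlinear conjugate gradient methods on convex quadratic functions regularized by a power $p>2$ of the Euclidean norm. Both methods start at the origin, use exact line search, and are never restarted. We prove that the Fletcher–Reeves method is accelerated. Its functional residual after $K$ iterations is $O(K^{-2p/(p-2)})$, and it drops by a constant factor every $O(\sqrt{Q_\star})$ iterations, where $Q_\star$ is the condition number of the problem. For $Q_\star\ge2$, the first bound matches the known lower bound for first-order methods, up to a factor depending only on $p$. The Polak–Ribière–Polyak method is not accelerated. We give four-dimensional instances on which, after its third step, it needs $\Omega(Q_\star)$ iterations for each halving of the residual. Its worst-case residual is $\Omega(K^{-(2p-2)/(p-2)})$. For cubic regularization, the two worst-case rates are thus $K^{-6}$ and, at best, $K^{-4}$.

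## 1 Introduction

We study the following problem, for $p>2$:

$$\min_{x\in\mathbb R^d}\Big[\,f(x):=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle+\tfrac sp\|x\|^p\,\Big].\tag{1}$$

Here $A=A^\top\succeq0$, $b\ne0$, $s>0$, and the norm is Euclidean. For $p=3$, solving (1) amounts to one step of the cubic Newton method [17]. Let $x_\star$ be the minimizer, and set

$$L:=\lambda_{\max}(A),\qquad r:=\|x_\star\|,\qquad \mu_\star:=sr^{p-2},\qquad L_\star:=L+\mu_\star,\qquad Q_\star:=L_\star/\mu_\star.\tag{2}$$

Berg Thomsen and Doikov [1] proved that for every deterministic first-order method making $K\le\frac{d-1}2$ iterations from the origin, some instance of (1) satisfies

$$f(x_K)-f_\star\ \ge\ \Omega\Big(\Big[\frac{L}{s^{2/p}K^2}\Big]^{\frac p{p-2}}\Big).\tag{3}$$

Their instances have $Q_\star\ge2$, that is, $L_\star\le2L$. The restarted Fast Gradient Method attains this rate [16, 22].

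The proof of (3) uses Krylov subspaces and Chebyshev polynomials. For $s=0$, these tools show that the conjugate gradient method is optimal. It is therefore natural to ask whether conjugate gradients remain optimal when the regularizer is added. Writing $g_k:=\nabla f(x_k)$, the nonlinear conjugate gradient method with exact line search is

$$v_0:=-g_0,\qquad v_k:=-g_k+\beta_kv_{k-1},\qquad x_{k+1}:=\mathop{\rm argmin}\{f(x):x\in x_k+\mathbb Rv_k\}.\tag{4}$$

The classical choices are those of Fletcher and Reeves (FR) [8] and of Polak, Ribière and Polyak (PRP) [18, 19]:

$$\beta_k^{\rm FR}:=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}:=\frac{\langle g_k,g_k-g_{k-1}\rangle}{\|g_{k-1}\|^2}.\tag{5}$$

They coincide on quadratic functions. With exact line search, the Dai–Yuan and Hestenes–Stiefel rules reduce to FR and PRP, respectively.

On problem (1), the product $Av_k$ determines $f$ on the whole search line and updates $Ax_k$. Hence an iteration costs one matrix-vector product, equivalently one first-order oracle call, and the solution of one scalar equation. The method stores a fixed number of vectors and needs no estimate of $L$ or $r$.

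**Contributions.** The answer to our question depends on the choice in (5).

(i) We show in Section 3 that FR attains the rate in (3).

> **Theorem.** Apply FR with exact line search to (1), starting from $x_0=0$. Then, for all $K\ge1$,
> $$f(x_K)-f_\star\ \le\ C\,\frac{L_\star r^2}{K^2}\exp\Big(-\frac{cK}{\sqrt{Q_\star}}\Big)\ \le\ C'\Big[\frac{L_\star}{s^{2/p}K^2}\Big]^{\frac p{p-2}},$$
> where $c,C,C'>0$ depend only on $p$.

Thus FR is optimal on large-scale problems with $Q_\star\ge2$. On the same problems, a weighted average of its iterates attains the optimal rate for the gradient norm (Corollary 9).

(ii) The analysis extends to any $\mu$-strongly convex function with $L$-Lipschitz gradient and $L_2$-Lipschitz Hessian. On such a function, FR with exact line search halves the residual every $O(\sqrt{L/\mu})$ iterations. The hidden factor depends only on $L_2^2(f(x_0)-f_\star)/\mu^3$ (Corollary 10).

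(iii) We show in Section 4 that PRP loses acceleration, for every $p>2$ and already for $d=4$. On our instances, each step after the third removes at most a fraction $O(1/Q_\star)$ of the residual. This gives the worst-case lower bound $\Omega(K^{-(2p-2)/(p-2)})$.

**Related work.** Lower bounds of order (3) for general smooth convex functions plus a power of the norm were proved in [6]. For $p=3$, minimizing (1) over the whole Krylov subspace gives accelerated rates [2]. In the standard implementation, this requires storing or regenerating the Lanczos basis [3, 9].

For general smooth strongly convex functions, the best guarantees we know for (4) are those of Das Gupta, Freund, Sun and Taylor [5]. They are not accelerated, and [5] gives examples on which FR and PRP do no better than steepest descent. Acceleration has been obtained by modifying the method, through multidimensional searches [15] or by switching to accelerated gradient steps [13]. We know of no earlier accelerated global rate for unmodified FR on a class of non-quadratic functions. In fact, PRP is usually preferred, because FR can be trapped in a long run of short steps [21]. On problem (1), the worst-case comparison goes the other way.

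We use several classical ideas. The recursion for the norms of the directions is standard in the convergence theory of FR [24]. For quadratic functions, Lemma 1 is equivalent to the formula of Hestenes and Stiefel for the Euclidean error [10], and the averaging in Corollary 9 also goes back to [10]. Identities of linear conjugate gradients that rely only on local orthogonality are known to survive rounding errors [23]. We treat the regularizer as a perturbation in a similar spirit. Proofs of acceleration for conjugate-gradient-type methods that avoid polynomials appear in [11, 12, 15].

Crowder and Wolfe [4] and Powell [20] showed that a wrong initial direction can destroy finite termination on a quadratic function. Slow convergence caused by an inherited direction was recently proved for sequential subspace optimization [14]. Our lower bound shows that the regularizer alone can produce such a direction from the standard initialization.

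**Notation.** We write $F_k:=f(x_k)-f_\star$, $\Delta_k:=F_k-F_{k+1}$ and $\sigma_k:=\|x_{k+1}-x_k\|$. The Bregman distance is $D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The coordinates of $x$ are $x^{(i)}$, and $e_i$ are the basis vectors. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. If $g_k=0$, the method stops and all later iterates equal $x_\star$. Statements involving the $k$th direction refer to indices with $g_k\ne0$.

## 2 Trajectories of Conjugate Gradient Methods

In this section, $f$ is any twice continuously differentiable, strictly convex function that has a minimizer. Normalize the directions by $z_k:=v_k/\|g_k\|^2$, and let $S_k:=\|z_k\|^2$. With $z_{-1}:=0$ and $t_0:=1$, method (4) becomes

$$z_k=t_kz_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad x_{k+1}=x_k+h_kz_k,\qquad t_k^{\rm FR}=1,\qquad t_k^{\rm PRP}=1-\frac{\langle g_k,g_{k-1}\rangle}{\|g_k\|^2}.\tag{6}$$

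Exact line search gives $h_k>0$ and

$$\langle g_{k+1},z_k\rangle=0,\qquad\langle g_k,z_k\rangle=-1,\qquad S_k=t_k^2S_{k-1}+\|g_k\|^{-2}.\tag{7}$$

Let $H_k$ be the average of $\nabla^2f$ over the segment $[x_k,x_{k+1}]$. Then

$$g_{k+1}-g_k=h_kH_kz_k,\qquad h_k\langle H_kz_k,z_k\rangle=1,\qquad\|g_{k+1}-g_k\|^2\le\|H_k\|\,h_k.\tag{8}$$

We measure how far $f$ is from a quadratic function by the error of the trapezoidal rule:

$$\begin{aligned}\mathcal T(x,y)&:=\langle\nabla f(x)+\nabla f(y),y-x\rangle-2\big(f(y)-f(x)\big)\\&\;=\int_0^1(2\tau-1)\big\langle\nabla^2f(x+\tau(y-x))(y-x),\,y-x\big\rangle\,d\tau.\end{aligned}\tag{9}$$

This quantity is antisymmetric, and it does not change if we add a quadratic function to $f$. If the Hessian is $L_2$-Lipschitz on $[x,y]$, then subtracting its value at the midpoint gives

$$|\mathcal T(x,y)|\le\tfrac{L_2}6\|x-y\|^3.\tag{10}$$

Along the trajectory, by (7),

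$$\begin{aligned}\mathcal T(x_\star,x_k)&=\langle g_k,x_k-x_\star\rangle-2F_k,& D(x_k,x_\star)&=F_k,\\ \mathcal T(x_k,x_{k+1})&=2\Delta_k-h_k,& D(x_k,x_{k+1})&=\Delta_k.\end{aligned}\tag{11}$$

Our analysis tracks two quantities, $J_k$ and $G_k$, that vanish for quadratic functions:

$$P_k:=\langle z_k,x_\star-x_{k+1}\rangle,\qquad J_k:=P_k-2S_kF_{k+1},\qquad G_k:=\frac{\langle g_{k+1},g_k\rangle}{h_k}.$$

Note that $P_{-1}=J_{-1}=G_0=0$.

**Lemma 1.** *For both methods and all $k\ge0$,*

$$J_k=t_k^2J_{k-1}+t_k(1-t_k)P_{k-1}+\frac{\mathcal T(x_\star,x_k)}{\|g_k\|^2}+S_k\mathcal T(x_k,x_{k+1}).\tag{12}$$

*Proof.* From (6) and (7),

$$P_k=t_kP_{k-1}+\frac{\langle g_k,x_k-x_\star\rangle}{\|g_k\|^2}-h_kS_k,\qquad 2S_kF_{k+1}=2t_k^2S_{k-1}F_k+\frac{2F_k}{\|g_k\|^2}-2S_k\Delta_k.$$

Subtract the second equation from the first, and use (11) and $2S_{k-1}F_k=P_{k-1}-J_{k-1}$. ∎

**Lemma 2.** *Let $k\ge1$. For FR,*

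$$G_k=G_{k-1}+\|g_k\|^2\langle(H_k-H_{k-1})z_k,z_{k-1}\rangle.\tag{13}$$

*For PRP, we have $\langle H_{k-1}z_k,z_{k-1}\rangle=0$ and*

$$G_k=t_k\|g_k\|^2\langle(H_k-H_{k-1})z_k,z_{k-1}\rangle.\tag{14}$$

*Proof.* Take the inner product of the recursion for $z_k$ with $g_{k+1}$. By (7) and (8),

$$\frac{\langle g_{k+1},g_k\rangle}{\|g_k\|^2}=t_k\langle g_{k+1}-g_k,z_{k-1}\rangle=t_kh_k\langle H_kz_k,z_{k-1}\rangle.$$

Thus $G_k=t_k\|g_k\|^2\langle H_kz_k,z_{k-1}\rangle$. On the other hand,

$$h_{k-1}\langle H_{k-1}z_k,z_{k-1}\rangle=\langle z_k,g_k-g_{k-1}\rangle=t_k-1+\frac{\langle g_k,g_{k-1}\rangle}{\|g_k\|^2}.$$

The right-hand side equals $h_{k-1}G_{k-1}/\|g_k\|^2$ for FR, and zero for PRP. ∎

## 3 Convergence of the Fletcher–Reeves Method

Throughout this section $t_k=1$, so that $S_k=\sum_{j\le k}\|g_j\|^{-2}$.

### 3.1 Main Inequalities

We keep the general setting of Section 2, and assume that for some $\mu,\Phi>0$,

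$$f(x)-f_\star\ge\tfrac\mu2\|x-x_\star\|^2\quad\text{for all }x,\tag{15}$$

$$|\mathcal T(x,y)|\le\sqrt{\frac{f(x)-f_\star}\Phi}\;D(x,y)\quad\text{whenever }f(y)\le f(x).\tag{16}$$

By convexity, $F_k\le\|g_k\|\,\|x_k-x_\star\|$. Together with (15), this gives $F_k\le2\|g_k\|^2/\mu$.

The first lemma uses $J_k$ to bound the length of the directions.

**Lemma 3.** *Suppose that $J_{m-1}\ge-1/\mu$ for some $m\ge0$. Then, for all $k\ge m$,*

$$S_kF_k\le\frac6\mu\exp\big(10\sqrt{F_m/\Phi}\big).$$

*Proof.* Let $\omega_j:=\sqrt{F_j/\Phi}$ and $\chi(t):=t\min\{1,\sqrt{t/\Phi}\}$. Convexity gives $\mathcal T(x_\star,x_j)\ge-F_j$. Combining this with (11) and (16), we get

$$\mathcal T(x_\star,x_j)\ge-\chi(F_j),\qquad\mathcal T(x_j,x_{j+1})\ge-\omega_j\Delta_j.$$

We have $0\le\chi(t)\le t$, and $\chi'(t)\le\frac32\sqrt{t/\Phi}$ for $t\neq\Phi$. For $k\ge m-1$, put $\Sigma_k:=\sum_{j=m}^kS_j\omega_j\Delta_j$. Summation by parts yields

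$$\sum_{j=m}^k(S_j-S_{j-1})\chi(F_j)\le S_k\chi(F_{k+1})+\sum_{j=m}^kS_j\big(\chi(F_j)-\chi(F_{j+1})\big)\le S_kF_{k+1}+\tfrac32\Sigma_k.$$

Hence, by (12),

$$-J_k\le\tfrac1\mu+S_kF_{k+1}+\tfrac52\Sigma_k.$$

By (15), we also have $P_k\le\sqrt{2S_kF_{k+1}/\mu}\le\frac12S_kF_{k+1}+\frac1\mu$. Since $2S_kF_{k+1}=P_k-J_k$, these two bounds give $S_kF_{k+1}\le\frac4\mu+5\Sigma_k$. Adding $F_{k+1}/\|g_{k+1}\|^2\le2/\mu$, we obtain

$$S_{k+1}F_{k+1}\le\frac6\mu+\sum_{j=m}^k\frac{5\Delta_j}{\sqrt{\Phi F_j}}\,S_jF_j.$$

The claim follows from the discrete Gronwall inequality, because $\sum_{j\ge m}\Delta_j/\sqrt{F_j}\le2\sqrt{F_m}$. ∎

In general, a step of FR can be much less productive than a gradient step. The second lemma uses $G_k$ to limit this loss.

**Lemma 4.** *Suppose that $\|H_k\|\le\bar L$ and $\|H_k-\nabla^2f(x_\star)\|\le\varepsilon_k$ for all $k$, where $\varepsilon_k$ is nonincreasing. Let $w_k:=h_kS_k$. Then, for all $k$,*

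$$\|g_k\|^2\le h_k\bar L\exp\Big(4\sum_j\varepsilon_jw_j+2\varepsilon_0\sup_jw_j\Big).$$

*Proof.* Let $\Lambda_k:=\bar L+2G_k$, so that $\Lambda_0=\bar L$. By (8),

$$\|g_k\|^2+\|g_{k+1}\|^2=\|g_{k+1}-g_k\|^2+2h_kG_k\le\Lambda_kh_k.$$

In particular, $\Lambda_k>0$, and $\|g_k\|^2\le\sqrt{\Lambda_kh_k\Lambda_{k-1}h_{k-1}}$ for $k\ge1$. Therefore, (13) gives

$$|\Lambda_k-\Lambda_{k-1}|\le4\varepsilon_{k-1}\|g_k\|^2\sqrt{S_kS_{k-1}}\le4\varepsilon_{k-1}\sqrt{w_kw_{k-1}}\sqrt{\Lambda_k\Lambda_{k-1}}.$$

For positive numbers, $|\ln u-\ln u'|\le|u-u'|/\sqrt{uu'}$. Hence

$$\ln\frac{\Lambda_k}{\Lambda_{k-1}}\le2\varepsilon_{k-1}(w_{k-1}+w_k)=2\varepsilon_{k-1}w_{k-1}+2\varepsilon_kw_k+2(\varepsilon_{k-1}-\varepsilon_k)w_k.$$

Sum these inequalities and use $\|g_k\|^2\le\Lambda_kh_k$. ∎

Bounds of these two kinds together imply acceleration.

**Lemma 5.** *Suppose that $\|g_k\|^2\le\Lambda\Delta_k$ for all $k$. Then*

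$$S_n\ge\frac{(n-k+1)^2}{\Lambda F_k},\qquad0\le k\le n.\tag{17}$$

*(a) If $S_nF_n\le M$ for all $n$, then $F_{k+T}\le F_k/e$ for all $k$, where $T:=\lceil\sqrt{e\Lambda M}\,\rceil$.*

*(b) If $S_nF_n^2\le R^2$ for all $n$, then $F_n\le16\Lambda R^2/(n+1)^2$ for all $n$.*

*Proof.* We have $S_n\ge\sum_{j=k}^n(\Lambda\Delta_j)^{-1}$ and $\sum_{j=k}^n\Delta_j\le F_k$. So (17) follows from the Cauchy–Schwarz inequality. Taking $n=k+T$ gives (a).

In case (b), inequality (17) gives $F_n^2\le\Lambda R^2F_k/(n-k+1)^2$. For $n=k=0$, this is $F_0\le\Lambda R^2$. For $n\ge1$, take $k=\lfloor n/2\rfloor$. Both $k+1$ and $n-k+1$ are at least $(n+1)/2$, so by induction $F_n^2\le256\Lambda^2R^4/(n+1)^4$. ∎

### 3.2 Properties of the Regularizer

We now return to problem (1), and write $\mu:=\mu_\star$. The Hessian of $\psi(x):=\frac sp\|x\|^p$ is

$$\nabla^2\psi(x)=s\|x\|^{p-2}I+s(p-2)\|x\|^{p-4}xx^\top\preceq(p-1)s\|x\|^{p-2}I.\tag{18}$$

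By homogeneity, it is Lipschitz with constant $C\mu/r$ on the ball $\mathcal B:=\{x:\|x-x_\star\|\le r/2\}$.

**Lemma 6.** *Let $x,y\in\mathbb R^d$ and $\rho:=\max\{\|x\|,\|y\|\}$. Then:*

*(a) $|\mathcal T(x,y)|\le\frac{p-1}2s\rho^{p-2}\|x-y\|^2\le C\,D(x,y)$.*

*(b) If $\|y\|\ge\|x\|$, then $\mathcal T(x,y)\ge0$.*

*(c) Conditions (15) and (16) hold with $\mu=\mu_\star$ and $\Phi=c\mu r^2$.*

*Proof.* (a) The first inequality follows from (9) and (18), since $A$ does not contribute to $\mathcal T$. Convexity of $u\mapsto u^{p/2}$ gives $\psi(x)\ge\psi(y)+\frac s2\|y\|^{p-2}(\|x\|^2-\|y\|^2)$. Therefore,

$$D(x,y)\ge\tfrac s2\|y\|^{p-2}\|x-y\|^2.\tag{19}$$

Uniform convexity of $\psi$ [7, Lemma 2.5] gives $D(x,y)\ge\frac sp2^{2-p}\|x-y\|^p$. As $\rho\le2\max\{\|y\|,\|x-y\|\}$, these two bounds imply the second inequality.

(b) Assume $x\ne y$. Let $x+\tau_0(y-x)$ be the point of the line through $x$ and $y$ that is closest to the origin, and let $a$ be its norm. Put $\varphi(\tau):=\psi(x+\tau(y-x))$ and $u:=(\tau-\tau_0)\|y-x\|$. By (18),

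$$\varphi''(\tau)=s\|y-x\|^2(a^2+u^2)^{\frac{p-2}2}\Big(1+(p-2)\frac{u^2}{a^2+u^2}\Big),$$

which is a nondecreasing function of $|\tau-\tau_0|$. The assumption $\|y\|\ge\|x\|$ means $\tau_0\le\frac12$. Hence $\varphi''(\tau)\ge\varphi''(1-\tau)$ for $\tau\ge\frac12$, and the integral in (9) is nonnegative.

(c) Inequality (19) with $y=x_\star$ is (15). Let $f(y)\le f(x)$ and $F:=f(x)-f_\star$. If $F>\mu r^2/8$, then (16) follows from (a). Otherwise, $x,y\in\mathcal B$ and $\|x-y\|\le2\sqrt{2F/\mu}$. By (10) and (19),

$$|\mathcal T(x,y)|\le\frac{C\mu}r\|x-y\|^3\le\frac{C\|x-y\|}rD(x,y)\le C\sqrt{\frac F{\mu r^2}}\,D(x,y).\qquad∎$$

The initial residual can be as large as $Lr^2/2$, so Lemma 3 with $m=0$ would give a constant depending on $Q_\star$. We handle the first iterations separately, using the sign information in Lemma 6(b).

**Lemma 7.** *Let $x_0=0$. Then, for all $k$,*

$$\|x_k\|\le Cr,\qquad S_kF_k\le C/\mu,\qquad S_kF_k^2\le Cr^2.$$

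*Proof.* Set $\bar F:=9(p-1)2^{p-2}\mu r^2$. Let $m\in\{0,1,\dots,\infty\}$ be the first index with $F_m<\bar F$. We show by induction that, for all $k<m$,

$$\|x_k-x_\star\|^2+\sum_{j<k}\sigma_j^2\le r^2,\qquad S_{k-1}F_k^2\le r^2,\qquad J_k\ge-\bar FS_k.\tag{20}$$

The first two inequalities hold for $k=0$. Suppose that they hold up to index $k<m$.

For $j\le k$, Lemma 6(a,b) gives $\mathcal T(x_\star,x_j)\ge-\frac{p-1}2\mu r^2$. Moreover, $\mathcal T(x_j,x_{j+1})$ can be negative only if $\|x_{j+1}\|<\|x_j\|\le2r$, in which case $\sigma_j\le4r$. Hence

$$\mathcal T(x_j,x_{j+1})\ge-\tfrac{p-1}2\,2^{p-2}\mu\min\{\sigma_j^2,16r^2\}.$$

These minima sum to at most $17r^2$ over $j\le k$. Summing (12) and using $S_j\le S_k$, we get the third inequality:

$$J_k\ge-\tfrac{p-1}2\big(1+17\cdot2^{p-2}\big)\mu r^2S_k\ge-\bar FS_k.$$

If $k+1<m$, then $F_{k+1}\ge\bar F$, and so $P_k\ge S_kF_{k+1}>0$. The identity

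$$\|x_k-x_\star\|^2=\|x_{k+1}-x_\star\|^2+\sigma_k^2+2h_kP_k$$

now gives the first inequality for $k+1$. The second follows from $S_kF_{k+1}\le P_k\le r\sqrt{S_k}$. This proves (20).

For $k<m$ we have $F_k\le r\|g_k\|$. Thus $S_kF_k^2\le2r^2$ and $S_kF_k\le2r^2/\bar F\le1/\mu$, which proves the lemma for these $k$.

If $1\le m<\infty$, then $J_{m-1}\ge-F_{m-1}S_{m-1}\ge-1/\mu$. The bound $J_{m-1}\ge-1/\mu$ also holds for $m=0$. Since $F_m/\Phi\le C$, Lemma 3 gives $S_kF_k\le C/\mu$ for $k\ge m$. The other two bounds for $k\ge m$ follow from $F_k<\bar F$ and (15). ∎

### 3.3 Convergence Rates

**Theorem 8.** *Apply FR with exact line search to (1), starting from $x_0=0$. There is an integer $T\le C\sqrt{Q_\star}$ such that $F_{k+T}\le F_k/e$ for all $k$. Moreover, for all $K\ge0$,*

$$F_K\le C\,\frac{L_\star r^2}{(K+1)^2}\exp\Big(-\frac{cK}{\sqrt{Q_\star}}\Big)\qquad\text{and}\qquad F_K\le C\Big[\frac{L_\star}{s^{2/p}(K+1)^2}\Big]^{\frac p{p-2}}.\tag{21}$$

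*Proof.* Let $u_k:=F_k/(\mu r^2)$. By Lemma 7, all points of $[x_k,x_{k+1}]$ have norm at most $Cr$. By (15), they lie within distance $r\sqrt{2u_k}$ of $x_\star$. We use the Lipschitz bound on $\mathcal B$ when $u_k\le\frac18$, and (18) otherwise. This shows that Lemma 4 applies with

$$\bar L=CL_\star,\qquad\varepsilon_k=C\mu\min\{1,\sqrt{u_k}\}.$$

By (11) and Lemma 6(a), $h_k\le C\Delta_k$. Lemma 7 then gives

$$\mu w_k\le C\mu S_k\Delta_k\le C(u_k-u_{k+1})\min\{u_k^{-1},u_k^{-2}\}.$$

Consequently, $\varepsilon_0\sup_kw_k\le C$, and

$$\sum_k\varepsilon_kw_k\le C\sum_k(u_k-u_{k+1})\min\{u_k^{-1/2},u_k^{-2}\}\le C\int_0^\infty\min\{u^{-1/2},u^{-2}\}\,du=3C.$$

Lemma 4 now yields $\|g_k\|^2\le CL_\star\Delta_k$. We may therefore apply Lemma 5 with $\Lambda=CL_\star$, $M=C/\mu$ and $R=Cr$. Part (a) gives the first claim. Using part (b) for the first $\lfloor K/2\rfloor$ iterations and part (a) for the rest, we obtain the first bound in (21).

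For the second bound, let $y:=(K+1)/\sqrt{Q_\star}$. Then $sr^{p-2}=y^2L_\star/(K+1)^2$, and hence

$$\frac{L_\star r^2}{(K+1)^2}=y^{\frac4{p-2}}\Big[\frac{L_\star}{s^{2/p}(K+1)^2}\Big]^{\frac p{p-2}}.$$

Finally, $K/\sqrt{Q_\star}\ge y-1$, and the function $y^{4/(p-2)}e^{-cy}$ is bounded. ∎

**Corollary 9.** *In the setting of Theorem 8, let $\bar x_K:=S_K^{-1}\sum_{j\le K}\|g_j\|^{-2}x_j$, or $\bar x_K:=x_\star$ if the method has stopped. Then*

$$\|\nabla f(\bar x_K)\|\le C\Big[\frac{L_\star}{s^{1/(p-1)}(K+1)^2}\Big]^{\frac{p-1}{p-2}}.$$

*Proof.* The weights $\pi_j:=(S_j-S_{j-1})/S_K$ sum to one, and $\sum_j\pi_jg_j=-z_K/S_K$. Therefore,

$$\nabla f(\bar x_K)=-\frac{z_K}{S_K}+\nabla\psi(\bar x_K)-\sum_j\pi_j\nabla\psi(x_j).$$

By Lemma 7, $\nabla\psi$ is $C\mu$-Lipschitz on a ball containing $x_\star$ and all the iterates. By the same lemma and (15), $\mu\|x_j-x_\star\|\le CS_j^{-1/2}$. Thus

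$$\|\nabla f(\bar x_K)\|\le S_K^{-1/2}+\frac C{S_K}\sum_{j\le K}\frac{S_j-S_{j-1}}{\sqrt{S_j}}\le CS_K^{-1/2}.$$

It remains to use (17) with $n=K$, $k=\lfloor K/2\rfloor$ and $\Lambda=CL_\star$, and then (21). ∎

Uniform convexity gives $f(x)-f_\star\le Cs^{-1/(p-1)}\|\nabla f(x)\|^{p/(p-1)}$. So, by (3), the rate in Corollary 9 is also optimal for $Q_\star\ge2$.

The results of Section 3.1 did not use the form of (1), and they have the following general consequence.

**Corollary 10.** *Let $f$ be any function with $0\prec\mu I\preceq\nabla^2f\preceq LI$ and $L_2$-Lipschitz Hessian. Apply FR with exact line search from any $x_0$, and let $\omega\ge L_2\sqrt{F_0/\mu^3}$. Then*

$$F_K\le eF_0\exp\big(-c_\omega K\sqrt{\mu/L}\big),$$

*where $c_\omega>0$ depends only on $\omega$.*

*Proof.* We may assume $L_2>0$. By (10) and strong convexity, (15) and (16) hold with $\Phi=\mu^3/L_2^2$. Lemma 3 with $m=0$ gives $S_kF_k\le M:=6e^{10\omega}/\mu$.

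By (11) and (16), $h_k\le(2+\omega)\Delta_k$, and so $w_k\le(2+\omega)M\Delta_k/F_k$. In Lemma 4, take $\bar L=L$ and $\varepsilon_k=L_2\sqrt{2F_k/\mu}$. Both $\sum_k\varepsilon_kw_k$ and $\varepsilon_0\sup_kw_k$ are then at most $2\sqrt2\,\omega(2+\omega)\mu M$, which depends only on $\omega$. Lemma 5(a) completes the proof. ∎

## 4 Lower Bounds for the Polak–Ribière–Polyak Method

For PRP, recursion (12) multiplies $J_{k-1}$ by $t_k^2$. We construct an instance on which $|t_3|$ is very large and all later $t_k$ are close to one. The large value of $|J_3|$ then persists, and it forces all later steps to be short.

### 4.1 Problem Parametrization

Fix $\eta\in(0,1]$. For large $\kappa$, set $\ell:=(\eta/\kappa)^{1/3}$, and consider (1) with

$$s=1,\qquad b=2e_1,\qquad A=\begin{pmatrix}1&-\ell&0&0\\-\ell&3&-\sqrt\kappa&0\\0&-\sqrt\kappa&\kappa&-\ell^2\kappa\\0&0&-\ell^2\kappa&1\end{pmatrix}.\tag{22}$$

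In this section, $o(1)$ and $\sim$ refer to $\kappa\to\infty$ with $p$ and $\eta$ fixed. All statements are for sufficiently large $\kappa$. The constants $c$ and $C$, and those hidden in $O(\cdot)$ and $\asymp$, do not depend on $\eta$.

Write $A=WBW$ with $W:=\mathrm{diag}(1,1,\sqrt\kappa,1)$. Since $\ell^2\sqrt\kappa=\sqrt{\eta\ell}\to0$, the smallest eigenvalue of $B$ tends to $2-\sqrt2>\frac12$. Hence $A\succeq\frac12I$, and

$$\tfrac14\|x-x_\star\|^2\le f(x)-f_\star\le\|\nabla f(x)\|^2.\tag{23}$$

Starting from $x_0=0$, the first step minimizes $\tau^2/2-2\tau+|\tau|^p/p$ along $e_1$. Thus

$$x_1=e_1,\qquad g_1=-\ell e_2,\qquad t_1=1,\qquad z_1=\tfrac12e_1+\tfrac1\ell e_2.$$

By (23), the level set $\{f\le f(x_1)\}$ lies within distance $4\ell$ of $e_1$. In particular, $r\sim1$, $\mu_\star\sim1$ and $Q_\star\sim\lambda_{\max}(A)\sim\kappa$. On the ball of radius $\frac12$ around $e_1$, the Hessian of $f$ is $C$-Lipschitz and bounded by $2\kappa I$.

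**Lemma 11.** *On instance (22), PRP satisfies $F_3\asymp\eta^2/\kappa$ and $S_3F_3\ge c\kappa$.*

*Proof.* On the level set of $x_1$, we have $\nabla^2\psi=\mathrm{diag}(p-1,1,1,1)+O(\ell)$.

*The second step.* We have $\langle H_1z_1,z_1\rangle\sim4/\ell^2$, so $h_1\sim\ell^2/4$ by (8). Hence

$$x_2=\big(1+O(\ell^2),\ (\tfrac14+o(1))\ell,\ 0,\ 0\big).$$

Direct substitution gives $g_2^{(1)}=O(\ell^2)$, $g_2^{(3)}\sim-\ell\sqrt\kappa/4$ and $g_2^{(4)}=0$. From $\langle g_2,z_1\rangle=0$, we get $g_2^{(2)}=O(\ell^3)$. Therefore, $\|g_2\|^2\sim\ell^2\kappa/16$ and $t_2\sim1$, and

$$z_2^{(1)}\sim\frac12,\qquad z_2^{(2)}\sim\frac1\ell,\qquad z_2^{(3)}\sim\frac4{\ell\sqrt\kappa},\qquad z_2^{(4)}=0.$$

*The third step.* We have $\ell^2\langle Az_2,z_2\rangle\to3-8+16=11$, and the regularizer adds $1$ to this limit. So $h_2\sim\ell^2/12$, and

$$x_3=\Big(1+O(\ell^2),\ (\tfrac13+o(1))\ell,\ (\tfrac13+o(1))\tfrac\ell{\sqrt\kappa},\ 0\Big).$$

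*Loss of orthogonality.* Parametrize the points $x$ of $[x_1,x_2]\cup[x_2,x_3]$ by $\tau:=x^{(2)}/\ell$. Uniformly on both segments, $x^{(1)}=1+\ell^2(\tau/2+o(1))$ and $x^{(3)}=O(\ell/\sqrt\kappa)$. Hence

$$\|x\|^2=1+\ell^2(\tau+\tau^2+o(1)),\qquad\langle x,z_i\rangle=\tfrac12+\tau+o(1),\quad i=1,2.$$

Since $\langle z_1,z_2\rangle\sim\ell^{-2}$, formula (18) gives

$$\langle(\nabla^2\psi(x)-I)z_2,z_1\rangle=(p-2)\Big[\tfrac14+\tfrac32(\tau+\tau^2)\Big]+o(1).$$

In the limit, $\tau$ ranges over $[0,\frac14]$ on the first segment and over $[\frac14,\frac13]$ on the second. The corresponding averages of $\tau+\tau^2$ are $\frac{63}{432}$ and $\frac{163}{432}$. Thus $\langle(H_2-H_1)z_2,z_1\rangle\to\frac{25}{72}(p-2)>0$. By (14),

$$\langle g_3,g_2\rangle=h_2G_2\asymp\ell^4\kappa.\tag{24}$$

*The next direction.* Let $\gamma:=\ell^3\sqrt\kappa=\eta/\sqrt\kappa$, and note that $\ell^2=o(\gamma)$. Direct substitution gives $g_3^{(1)}=O(\ell^2)$ and $g_3^{(4)}\sim-\gamma/3$. From $\langle g_3,z_2\rangle=0$, we get $g_3^{(2)}=O(\ell^3+|g_3^{(3)}|/\sqrt\kappa)$. Hence

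$$\langle g_3,g_2\rangle=(1+o(1))\,g_3^{(3)}g_2^{(3)}+O(\ell^4).$$

Comparing with (24), we find $|g_3^{(3)}|\asymp\gamma$, and so $\|g_3\|\asymp\gamma$. Therefore,

$$|t_3|\asymp\ell^4\kappa/\gamma^2=\ell^{-2},\qquad S_3\ge t_3^2S_2\ge c\ell^{-6}.$$

By (23), $F_3\le C\gamma^2$. Near $x_3$, the second derivative of $f$ along $e_4$ is at most $C$. A step along this coordinate thus shows that $F_3\ge c|g_3^{(4)}|^2\ge c\gamma^2$. Both claims follow, since $\gamma^2=\ell^6\kappa=\eta^2/\kappa$. ∎

### 4.2 Lower Bound

**Lemma 12.** *There are $\eta\in(0,1]$ and $a>0$, depending only on $p$, with the following property. For all large $\kappa$, PRP never stops on instance (22), and*

$$F_{k+1}\ge\Big(1-\frac2{a\kappa}\Big)F_k,\qquad k\ge3.$$

*Proof.* We first collect estimates that hold as long as the method has not stopped.

Let $k\ge1$. From $H_k\succeq\frac12I$ and (8), we get $h_kS_k\le2$. Strong convexity gives $\Delta_k\ge\sigma_k^2/4$, so $|\mathcal T(x_k,x_{k+1})|\le C\ell\Delta_k$ by (10). Thus, by (11),

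$$\Delta_k\le h_k\le3\Delta_k,\qquad S_k\Delta_k\le2.\tag{25}$$

Let $k\ge2$. By (6), $|t_k|\,\|g_k\|\le\|g_k-g_{k-1}\|$. With (7), (8) and (23), this yields

$$S_kF_k\le S_k\|g_k\|^2\le1+2\kappa h_{k-1}S_{k-1}\le5\kappa.\tag{26}$$

Consequently,

$$|P_k|\le C\sqrt\kappa,\qquad|J_k+2S_kF_k|\le C\sqrt\kappa,\qquad|J_k|\le C\kappa.\tag{27}$$

By Lemma 2, the two terms of $z_k-t_kz_{k-1}=-g_k/\|g_k\|^2$ are $H_{k-1}$-orthogonal. Therefore, $\langle H_{k-1}z_k,z_k\rangle\le2\kappa/\|g_k\|^2$. Also $H_k\preceq2H_{k-1}$, because $\|H_k-H_{k-1}\|\le C\ell\le\frac12$. Hence $h_k\ge\|g_k\|^2/(4\kappa)$, and $\Delta_k\ge F_k/(12\kappa)$. Using this bound, (25), (26) and Lemma 11, we obtain

$$\sum_{k\ge3}\sqrt{F_k}\le C\kappa\sqrt{F_3}\le C\sqrt\kappa,\qquad\sum_{k\ge3}\sigma_k\le\sum_{k\ge3}3\Delta_k\sqrt{\frac{5\kappa}{F_k}}\le C\sqrt{\kappa F_3}\le C\eta.\tag{28}$$

By (10), (23) and $S_k\sigma_k^2=(h_kS_k)^2\le4$, the last two terms in (12) satisfy

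$$\frac{|\mathcal T(x_\star,x_k)|}{\|g_k\|^2}\le C\sqrt{F_k},\qquad S_k|\mathcal T(x_k,x_{k+1})|\le C\sigma_k.\tag{29}$$

Finally, $|t_k|\,\|z_{k-1}\|\le\|z_k\|$ by (7). So (14) gives

$$|1-t_{k+1}|=\frac{h_k|G_k|}{\|g_{k+1}\|^2}\le\frac{\|g_k\|^2}{\|g_{k+1}\|^2}\,h_kS_k\|H_k-H_{k-1}\|\le C\frac{\|g_k\|^2}{\|g_{k+1}\|^2}(\sigma_{k-1}+\sigma_k).\tag{30}$$

By Lemma 11, we can fix $a>0$, depending only on $p$, such that $S_3F_3\ge2a\kappa$. We prove by induction that $S_kF_k\ge a\kappa$ for all $k\ge3$.

Suppose that this holds for $3\le k\le n$. For these $k$, (25) gives

$$F_{k+1}\ge\Big(1-\frac2{a\kappa}\Big)F_k\ge\frac{F_k}2>0.\tag{31}$$

In particular, $g_{n+1}\ne0$. For the same $k$, (26) gives $\|g_k\|^2\le5F_k/a$, while $\|g_{k+1}\|^2\ge F_k/2$ by (23) and (31). Since $\sigma_2\le C\ell$, bounds (28) and (30) imply

$$\sum_{k=4}^{n+1}|1-t_k|\le C(\ell+\eta).$$

This is at most $1$ when $\eta$ is small and $\kappa$ is large. Summing (12) and applying (27)–(29), we get $|J_{n+1}-J_3|\le C\kappa(\ell+\eta)+C\sqrt\kappa$. By (27) again,

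$$S_{n+1}F_{n+1}\ge2a\kappa-C\kappa(\ell+\eta)-C\sqrt\kappa.$$

The constant $C$ does not depend on $n$, $\eta$ or $\kappa$. We first fix $\eta$ small enough and then take $\kappa$ large enough, so that the right-hand side is at least $a\kappa$. This completes the induction, and (31) holds for all $k\ge3$. ∎

**Theorem 13.** *Let $p>2$, and consider PRP with exact line search, started from $x_0=0$.*

*(a) For every sufficiently large $\kappa$, there is an instance of (1) in $\mathbb R^4$ with $\kappa/2\le Q_\star\le2\kappa$ such that*

$$F_3\ge\frac{c\mu_\star r^2}{Q_\star},\qquad F_{k+1}\ge\Big(1-\frac C{Q_\star}\Big)F_k\quad\text{for all }k\ge3.$$

*(b) For all $L,s>0$ and $K\ge1$, there is an instance of (1) in $\mathbb R^4$ with $\lambda_{\max}(A)=L$ and $Q_\star\ge2$ such that*

$$f(x_K)-f_\star\ge\frac cK\Big[\frac L{s^{2/p}K}\Big]^{\frac p{p-2}}.$$

*Proof.* Part (a) follows from Lemmas 11 and 12.

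For (b), take instance (22) with $\kappa:=\max\{K,\kappa_0\}$, where $\kappa_0$ is a large constant depending on $p$. By (a) and monotonicity of the residuals, $F_K\ge c/K$.

Let $\lambda\le2\kappa$ be the largest eigenvalue of the matrix in (22). Replace $f(x)$ by $s\theta^pf(x/\theta)$, where $\theta:=(L/(s\lambda))^{1/(p-2)}$. The new function has the form (1), with regularization parameter $s$, largest eigenvalue $L$, and the same $Q_\star$. The iterates of PRP are multiplied by $\theta$. The residuals are multiplied by

$$s\theta^p=\Big[\frac L{s^{2/p}\lambda}\Big]^{\frac p{p-2}}\ge c\Big[\frac L{s^{2/p}K}\Big]^{\frac p{p-2}}.\qquad∎$$

## 5 Discussion

On problem (1) with $Q_\star\ge2$, exact line search and $x_0=0$, the worst-case behavior of the two methods is as follows.

| Method | Residual after $K$ iterations | $p=3$ | Iterations to halve the residual |
|---|---|---|---|
| FR | $O(K^{-2p/(p-2)})$, optimal | $O(K^{-6})$ | $O(\sqrt{Q_\star})$ |
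| PRP | $\Omega(K^{-(2p-2)/(p-2)})$ | $\Omega(K^{-4})$ | $\Omega(Q_\star)$ |

Lemmas 1 and 2 explain the difference. In FR, the errors caused by the regularizer accumulate additively, and their total effect is bounded independently of $A$. PRP restores conjugacy at every step by rescaling the previous direction, and a single rescaling can slow it down permanently.

Our results have limits. They assume exact arithmetic and exact line search. The constants in Theorem 8 are large, and we have not tried to optimize them. Theorem 13(b) separates PRP from the optimal rate, but it does not determine the exact worst-case exponent of PRP. Finally, our instance has $\beta_3<0$, so it does not cover the truncated rule $\max\{\beta_k^{\rm PRP},0\}$. It does not cover restarted variants either.
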